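\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\rampf}{\mathrm{RAMP}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Distribution-Dependent\\ Sample Complexity Bounds for Large Margin Learning}
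\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Sabato, Srebro and Tishby that the margin-adapted dimension governs the sample complexity of margin-error minimization. For the upper bound, we round the low-dimensional part of the classifier and count the possible outcomes. For the lower bound, we fit the labels one example at a time and track the expected squared norm of the solution. The proof uses no chaining, no fat-shattering and no eigenvalue estimate for a random matrix. It yields the full theorem with explicit constants, and it shows that bounded kurtosis can replace sub-Gaussianity in the lower bound.
\end{abstract}

\section{Introduction}

Our aim in this paper is to explain, as simply as we can, how many examples large-margin learning needs on a given distribution.

Two classical upper bounds apply to a learner that minimizes the number of margin errors of a linear classifier. One depends on the dimension of the data, and the other on its average squared norm. Either can be far from the truth for a particular distribution. \citet{SST13} combined the two quantities into the \emph{margin-adapted dimension} $k_\gamma$. This is the least $k$ for which removing $k$ directions leaves an average squared norm of at most $\gamma^2k$. Let $m(\epsilon,\gamma,D)$ be the sample size that guarantees, for every margin-error minimizer, an error within $\epsilon$ of the best $\gamma$-margin error on $D$. Their main theorem is
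\begin{equation}\label{eq:main}
\Omega(k_\gamma(D_X))\;\le\; m(\epsilon,\gamma,D)\;\le\;\tilde O\!\left(\frac{k_\gamma(D_X)}{\epsilon^2}\right).
\end{equation}
The right-hand inequality holds for all distributions. The left-hand one holds whenever the features are independent and sub-Gaussian with a bounded relative moment, and the target error is below $1/2$. The labels may be arbitrary.

We reprove both inequalities in this generality. The simplification comes from two observations.
\begin{itemize}
\item On a fixed sample, the contribution of the $k$ removed directions can be clipped and rounded, which leaves typically only $m^{O(k)}$ possibilities. Each is a fixed vector of offsets, and offsets do not affect the usual norm-based bound. A single union bound then gives the upper bound.
\item The lower bound does not require all labelings of a sample to be realizable. It requires just one, and in that labeling each example is independent of the labeled examples before it. We can therefore fit the labels in order. Each new label adds $O(1/k_\gamma)$ to the expected squared norm, so $\Omega(k_\gamma)$ labels fit inside the unit ball. The only tail bounds needed are those of Markov and Chebyshev.
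\end{itemize}

\subsection{Paper Structure}
Section~\ref{sec:related} compares our argument with earlier ones and credits its ingredients. Sections~\ref{sec:setting} to~\ref{sec:dimension} collect definitions and textbook facts. The upper bound is the subject of Section~\ref{sec:upper}, and the lower bound of Section~\ref{sec:lower}. Section~\ref{sec:conclusions} puts the two together. Two routine verifications appear in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

The only earlier proof of Equation~(\ref{eq:main}) that we know is that of \citet{SST13}. It extends a conference version \citep{SST10}, whose upper bound required bounded or sub-Gaussian data. Their upper bound covers a sum of two function classes, one of which depends on the element chosen from the other. It uses a Hausdorff-distance lemma, pseudo-dimension entropy bounds, Sudakov's minoration and chaining. Their lower bound passes from learning to fat-shattering, then to shattering with exact margins, and then to the smallest eigenvalue of a random Gram matrix. That eigenvalue is controlled by a net on the sphere, an operator-norm bound and a small-ball estimate. We keep three of their ideas: splitting the classifier between two orthogonal subspaces, rescaling coordinates of large variance, and comparing $h$ with $-h$ on two samples. We do not use any of their results.

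Lower bounds on smallest eigenvalues are now available under weak moment assumptions, by barrier arguments \citep{SV13,Yaskov14}, the small-ball method \citep{KM15} and PAC-Bayesian smoothing \citep{Oliveira16}. In view of these works it is natural that four moments suffice here. One could try to shorten the original proof by adapting one of them, but this would move the main difficulty into the cited theorem. Our argument avoids the difficulty, since it never bounds a quadratic form in all directions at once.

The ingredients of our lower bound have their own history. The update rule in Section~\ref{sec:interpolation} is online minimum-norm interpolation. The identity for the growth of its norm appears in \citet{LR23}, who trace the algorithm to \citet{Bernstein92}. They use the identity chiefly to bound prediction errors by the norm. We also bound each prediction error by the current norm, and obtain a recursion for the norm itself. Lemma~\ref{lem:distance} is a weighted form of a standard variance calculation, found for random sign vectors in the proof of Lemma~2.2 of \citet{TV06}. In the upper bound, discretizing function values and paying $\sqrt{\ln N}$ for a union of $N$ classes are both standard devices. Our contribution is to show that these tools suffice for Equation~(\ref{eq:main}).

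\section{Problem Setting and Definitions}\label{sec:setting}

We adopt the setting of \citet{SST13}. Let $D$ be a distribution on $\reals^d\times\{\pm1\}$ with marginal $D_X$ on $\reals^d$, and let $\ball$ be the closed Euclidean unit ball. For $\gamma\ge0$ put
\[
\ell_\gamma(w,D)=\P_{(X,Y)\sim D}[Y\ip{w,X}\le\gamma],
\qquad
\ell^*_\gamma(D)=\inf_{w\in\ball}\ell_\gamma(w,D).
\]
Thus $\ell_0$ is the misclassification error. We identify a sample $S$ with its empirical distribution, which defines $\ell_\gamma(w,S)$.

\begin{definition}
Fix $\gamma>0$. A \emph{margin-error minimization (MEM) algorithm} is a map $\cA$ with $\cA(S)\in\operatorname{argmin}_{w\in\ball}\ell_\gamma(w,S)$ for each sample $S$. Its error at sample size $m$ and confidence parameter $\delta\in(0,1)$ is
\[
\ell_0(\cA,D,m,\delta)=\inf\{t\ge0\mid \P_{S\sim D^m}[\ell_0(\cA(S),D)\ge t]\le\delta\}.
\]
\end{definition}

\begin{definition}[Sample complexity]
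We write $m(\epsilon,\gamma,D,\delta)$ for the least positive integer $m_0$ such that $\ell_0(\cA,D,m,\delta)\le\ell^*_\gamma(D)+\epsilon$ for all MEM algorithms $\cA$ and all $m\ge m_0$.
\end{definition}

In Equation~(\ref{eq:main}), $\delta$ is a fixed constant, $\Omega(k)$ means $\beta k-C$ with $\beta>0$, and $\tilde O$ hides logarithmic factors. The $j$th coordinate of a vector $x$ is $x[j]$.

\section{Preliminaries}\label{sec:prelim}

This section is needed only for the upper bound. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For a class $\cF$ of functions of a labeled example, and a sample $S=\{(x_i,y_i)\}_{i=1}^m$, the Rademacher complexities are
\[
\cR(\cF,S)=\frac1m\,\E_\sigma\sup_{f\in\cF}\sum_{i=1}^m\sigma_if(x_i,y_i),
\qquad
\cR_m(\cF,D)=\E_{S\sim D^m}\,\cR(\cF,S).
\]
We use four textbook facts.
\begin{description}
\item[(F1) Uniform deviations.] Suppose the functions in $\cF$ take values in $[0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, all $f\in\cF$ satisfy $\E_Df\le\E_Sf+2\cR_m(\cF,D)+\sqrt{\ln(1/\delta)/(2m)}$ \citep[Theorem~3.3]{MRT18}.

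\item[(F2) Contraction.] If $\phi_1,\dots,\phi_m:\reals\to\reals$ are $1$-Lipschitz and $T\subseteq\reals^m$ is bounded, then $\E\sup_{t\in T}\sum_i\sigma_i\phi_i(t[i])\le\E\sup_{t\in T}\sum_i\sigma_it[i]$ \citep[Lemma~26.9]{SB14}.

\item[(F3) Finite maxima.] Let $F_1,\dots,F_N$ be functions of $\sigma$, each changing by at most $2$ when one sign is flipped. Then $\E\max_jF_j\le\max_j\E F_j+\sqrt{2m\ln N}$. This is the bounded-differences estimate $\E e^{\theta(F_j-\E F_j)}\le e^{\theta^2m/2}$, followed by the usual bound on a maximum of sub-Gaussian variables \citep[Sections~6.1 and~2.5]{BLM13}.

\item[(F4) Counting sign patterns.] If $g_1,\dots,g_N$ are affine functions on a $k$-dimensional real vector space, then $(\one[g_j(u)\ge0])_{j\le N}$ takes at most $\sum_{i\le k}\binom Ni\le(N+1)^k$ values as $u$ varies \citep[Chapter~3]{AB99}.
\end{description}

Let $\phi(t)=\min(1,\max(0,1-t))$. This function is $1$-Lipschitz, and $\one[t\le0]\le\phi(t)\le\one[t\le1]$. The class of ramp losses is
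\[
\rampf_\gamma=\{(x,y)\mapsto\phi(y\ip{w,x}/\gamma)\mid w\in\ball\}.
\]
The following standard consequence of (F1) is verified in Appendix~\ref{app:ramp}.

\begin{proposition}\label{prop:ramp}
Every MEM algorithm $\cA$ satisfies
\[
\ell_0(\cA,D,m,\delta)\le\ell^*_\gamma(D)+2\cR_m(\rampf_\gamma,D)+\sqrt{2\ln(2/\delta)/m}.
\]
\end{proposition}

\section{The Margin-Adapted Dimension}\label{sec:dimension}

Write $O_V$ for the orthogonal projection onto a subspace $V$.

\begin{definition}[\citealp{SST13}]
Let $k$ be a positive integer. We call $D_X$ \emph{$(b,k)$-limited} if $\E\norm{O_VX}^2\le b$ for some subspace $V$ of dimension $d-k$. The \emph{margin-adapted dimension} $k_\gamma(D_X)$ is the least $k$ for which $D_X$ is $(\gamma^2k,k)$-limited.
\end{definition}

No moment assumption is made on the component of $X$ in $V^\perp$. Replacing $X$ by $X/\gamma$ and the margin by $1$ changes neither the margin-adapted dimension nor the sample complexity. \emph{We may therefore take $\gamma=1$ in the proofs.}

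The lower bound uses $k_\gamma$ only through the following inequality.

\begin{lemma}\label{lem:trace}
Let $\lambda_j=\E X[j]^2$, with coordinates taken in any orthonormal basis. Then
\[
\sum_{j=1}^d\min(1,\lambda_j/\gamma^2)\ge k_\gamma(D_X)-1.
\]
\end{lemma}
\begin{proof}
Let $\gamma=1$ and $k=k_1(D_X)$, and order the coordinates so that $\lambda_1\ge\dots\ge\lambda_d$. We may assume $k\ge2$. If $\lambda_k\ge1$, the first $k$ terms already sum to $k$. Otherwise the sum is at least $\sum_{j\ge k}\lambda_j$. This exceeds $k-1$, because $D_X$ is not $(k-1,k-1)$-limited.
\end{proof}

\section{An Upper Bound by Rounding}\label{sec:upper}

We first bound the Rademacher complexity of the ramp losses, and then deduce the sample complexity. The part of a prediction that comes from $V^\perp$ may be arbitrarily large. However, once it is large enough to outweigh the part from $V$, its exact value does not affect the loss. It can therefore be replaced by a point of a finite grid.

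\begin{theorem}\label{thm:rad}
If $D_X$ is $(B^2,k)$-limited, then for all $m\ge1$,
\[
\cR_m(\rampf_\gamma,D)\le\frac{B}{\gamma\sqrt m}+\sqrt{\frac{6k\ln(2m)}{m}}+\frac1m .
\]
\end{theorem}
\begin{proof}
Let $\gamma=1$. The left-hand side is at most $1$, so we may assume $B\le\sqrt m$. Choose $V$ with $\dim V^\perp=k$ and $\E\norm{O_VX}^2\le B^2$. Fix a sample $S$, and set
\[
z_i=y_ix_i,\qquad s=\Big(\sum_{i=1}^m\norm{O_Vz_i}^2\Big)^{1/2},\qquad r=\lceil s\rceil+1 .
\]
For $u\in V^\perp$, clip $\ip{u,z_i}$ to $[-r,r]$ and round it down to a multiple of $1/m$. The result is
\[
c_u[i]=-r+\frac1m\sum_{j=1}^{2rm}\one\big[\ip{u,z_i}\ge-r+j/m\big].
\]
The vector $c_u\in\reals^m$ is determined by the signs of $2rm^2$ affine functions of $u$. By (F4), the set $\cC=\{c_u\mid u\in V^\perp\}$ has at most $(2rm^2+1)^k\le((2s+5)m^2)^k$ elements.

Write $w\in\ball$ as $u+v$, with $u\in V^\perp$ and $v\in V\cap\ball$. We have $|\ip{v,z_i}|\le s\le r-1$, and $\phi$ is constant on each side of $[0,1]$. Hence clipping $\ip{u,z_i}$ leaves $\phi(\ip{u,z_i}+\ip{v,z_i})$ unchanged. Rounding changes it by at most $1/m$. Therefore
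\[
\sup_{w\in\ball}\sum_i\sigma_i\phi(\ip{w,z_i})\le1+\max_{c\in\cC}F_c,
\qquad\text{where}\quad
F_c=\sup_{v\in V\cap\ball}\sum_i\sigma_i\phi(c[i]+\ip{v,z_i}).
\]
For a fixed $c$, (F2) with $\phi_i(t)=\phi(c[i]+t)$ gives
\[
\E_\sigma F_c\le\E_\sigma\Big\|\sum_i\sigma_iO_Vz_i\Big\|
\le\Big(\E_\sigma\Big\|\sum_i\sigma_iO_Vz_i\Big\|^2\Big)^{1/2}=s .
\]
Since $0\le\phi\le1$, flipping one sign changes $F_c$ by at most $2$. So (F3) yields
\[
m\,\cR(\rampf_1,S)\le1+s+\sqrt{2mk\ln\big((2s+5)m^2\big)} .
\]
The right-hand side is increasing and concave in $s$, and $\E s\le B\sqrt m\le m$. The theorem follows from Jensen's inequality and $(2m+5)m^2\le(2m)^3$.
\end{proof}

\begin{corollary}[Upper bound]\label{cor:upper}
For every $D$, every $\gamma>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and for $k=k_\gamma(D_X)$,
\[
m(\epsilon,\gamma,D,\delta)\le\left\lceil\frac{800\,k\ln(1600\,k/\epsilon^2)+8\ln(2/\delta)}{\epsilon^2}\right\rceil .
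\]
\end{corollary}
\begin{proof}
With $B^2=\gamma^2k$, the bound of Theorem~\ref{thm:rad} is at most $5\sqrt{k\ln(2m)/m}$. By Proposition~\ref{prop:ramp}, the excess error of any MEM algorithm is then at most
\[
10\sqrt{k\ln(2m)/m}+\sqrt{2\ln(2/\delta)/m}.
\]
The second term is at most $\epsilon/2$ when $m\ge8\ln(2/\delta)/\epsilon^2$. The first is at most $\epsilon/2$ when $m\ge a\ln(2m)$, where $a=400k/\epsilon^2$. Since $\ln(2m)\le\ln(4a)+m/(2a)$, this holds for all $m\ge2a\ln(4a)$.
\end{proof}

\section{A Lower Bound by Interpolation}\label{sec:lower}

We now show that some MEM algorithm fails when the sample size is a small multiple of $k_\gamma$. Section~\ref{sec:two} reduces this to fitting a single labeling of a double sample. Section~\ref{sec:kurtosis} introduces the family of distributions, and shows that a new example is usually far from any fixed subspace of low dimension. Section~\ref{sec:interpolation} uses this to fit the labels, and Section~\ref{sec:final} draws the conclusion.

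\subsection{A Lower Bound Based on Two Samples}\label{sec:two}

The following is a version of the sign-flipping argument of \citet{SST13}. We use the independence of the two samples where they use a union bound, which lets us treat every $\delta<1$.

\begin{lemma}\label{lem:two}
Let $S,\tilde S\sim D^m$ be independent. Suppose that, with probability greater than $1-(1-\delta)^2$, some $h\in\ball$ has $\ell_\gamma(h,S)=\ell_\gamma(-h,\tilde S)=0$. Then $m(\epsilon,\gamma,D,\delta)>m$ for all $\epsilon<\frac12-\ell^*_\gamma(D)$.
\end{lemma}
\begin{proof}
Call a sample \emph{misleading} if some $w\in\ball$ with $\ell_0(w,D)\ge\frac12$ makes no margin errors on it. Let $p$ be the probability that $S$ is misleading. Every $h$ satisfies $\ell_0(h,D)+\ell_0(-h,D)\ge1$. So on the event in the statement, at least one of $S$ and $\tilde S$ is misleading. By independence $(1-p)^2<(1-\delta)^2$, that is, $p>\delta$.

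Let $\cA$ return such a $w$ on each misleading sample, and any minimizer on the other samples.\footnote{The choice can be made measurably. The minimizers of $\ell_\gamma(\cdot,S)$ form a relatively open subset of $\ball$, so one can take the first minimizer in a fixed dense sequence in $\{w\in\ball\mid\ell_0(w,D)\ge\frac12\}$, or in $\ball$, respectively.} This is a MEM algorithm, and $\ell_0(\cA,D,m,\delta)\ge\frac12>\ell^*_\gamma(D)+\epsilon$.
\end{proof}

\subsection{Product Distributions with Bounded Kurtosis}\label{sec:kurtosis}

\begin{definition}
For $\kappa\ge2$, let $\cD_\kappa$ be the family of distributions whose coordinates, in some orthonormal basis, are independent, have mean zero, and satisfy $\E X[j]^4\le\kappa(\E X[j]^2)^2<\infty$.
\end{definition}

The lower bound of \citet{SST13} concerns the family $\cD^{\rm sg}_\rho$ of \emph{sub-Gaussian product distributions with relative moment $\rho$}. In this family the coordinates, in some orthonormal basis, are independent and satisfy
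\[
\E\exp(tX[j])\le\exp\big(t^2\rho^2\,\E X[j]^2/2\big)<\infty\qquad\text{for all }t\in\reals.
\]
Our family contains theirs, as we check in Appendix~\ref{app:sg}.

\begin{lemma}\label{lem:sg}
$\cD^{\rm sg}_\rho\subseteq\cD_\kappa$ for $\kappa=\max(2,12\rho^4)$.
\end{lemma}

Fourth moments are used only in the next lemma.

\begin{lemma}\label{lem:distance}
Let $\kappa\ge2$. Suppose that $Z\in\reals^d$ has independent mean-zero coordinates, with variances $\mu_j\le1$ and $\E Z[j]^4\le\kappa\mu_j^2$. Let $L=\sum_j\mu_j>0$. Then every fixed subspace $H$ with $\dim H\le L/2$ satisfies
\[
\P[\dist(Z,H)^2<L/4]\le8\kappa/L .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the matrix of the orthogonal projection onto $H^\perp$, and let $Q=\dist(Z,H)^2=\sum_{i,j}\Pi_{ij}Z[i]Z[j]$. The numbers $1-\Pi_{jj}$ are non-negative and sum to $\dim H$. Hence
\[
\E Q=\sum_j\Pi_{jj}\mu_j\ge L-\dim H\ge L/2 .
\]
The products $Z[i]Z[j]$ with $i\le j$ are pairwise uncorrelated. Using $\mu_i\le1$ and $\sum_i\Pi_{ij}^2=\Pi_{jj}$, we get
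\[
\Var Q=\sum_j\Pi_{jj}^2\Var(Z[j]^2)+2\sum_{i\ne j}\Pi_{ij}^2\mu_i\mu_j
\le\kappa\sum_{i,j}\Pi_{ij}^2\mu_i\mu_j\le\kappa\,\E Q .
\]
By Chebyshev's inequality, $\P[Q<L/4]\le\P[Q<\E Q/2]\le4\kappa/\E Q\le8\kappa/L$.
\end{proof}

\subsection{Fitting the Labels One at a Time}\label{sec:interpolation}

The next theorem is the core of the lower bound. It takes the place of both the analysis of fat-shattering and the eigenvalue estimate.

\begin{theorem}\label{thm:fit}
Let $Z$, $\kappa$ and $L$ be as in Lemma~\ref{lem:distance}. Let $(Z_1,Y_1),\dots,(Z_n,Y_n)$ be independent pairs, where $Z_t$ is distributed as $Z$, and $Y_t\in\{\pm1\}$ may depend on $Z_t$ in any way. With probability at least $1-16\kappa n/L$, there is a $w$ with $\norm w<1$ and $\ip{w,Z_t}=Y_t$ for all $t\le n$.
\end{theorem}
\begin{proof}
We may assume $n\le L/32$, since otherwise the claim is empty. Let $H_t$ be the span of $Z_1,\dots,Z_t$, with $H_0=\{0\}$, and let $p_t$ be the component of $Z_t$ orthogonal to $H_{t-1}$. Call step $t$ \emph{good} if $\norm{p_t}^2\ge L/4$. By Lemma~\ref{lem:distance}, applied conditionally on the earlier pairs, each step is good with probability at least $1-8\kappa/L$.

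Start from $w_0=0$. At a good step put
\[
w_t=w_{t-1}+\big(Y_t-\ip{w_{t-1},Z_t}\big)\frac{p_t}{\norm{p_t}^2},
\]
and at any other step put $w_t=w_{t-1}$. A good step makes $\ip{w_t,Z_t}=Y_t$, and preserves the inner products with $Z_1,\dots,Z_{t-1}$. So if all steps are good, $w_n$ fits all the labels.

By induction $w_{t-1}\in H_{t-1}$, so $w_{t-1}$ is orthogonal to $p_t$. Whether or not step $t$ is good, it follows that
\[
\norm{w_t}^2\le\norm{w_{t-1}}^2+\frac4L\big(Y_t-\ip{w_{t-1},Z_t}\big)^2
\le\norm{w_{t-1}}^2+\frac8L\big(1+\ip{w_{t-1},Z_t}^2\big).
\]
The vector $w_{t-1}$ depends only on the earlier pairs, so it is independent of $Z_t$. Thus
\[
\E\ip{w_{t-1},Z_t}^2=\E\sum_j\mu_j\,w_{t-1}[j]^2\le\E\norm{w_{t-1}}^2 .
\]
Consequently $1+\E\norm{w_t}^2\le(1+8/L)(1+\E\norm{w_{t-1}}^2)$. Since $8n/L\le1$, we obtain
\[
\E\norm{w_n}^2\le e^{8n/L}-1\le16n/L .
\]
By Markov's inequality and a union bound, the probability that $\norm{w_n}\ge1$ or that some step is not good is at most $16n/L+8\kappa n/L\le16\kappa n/L$.
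\end{proof}

\subsection{The Lower Bound for Product Distributions}\label{sec:final}

It remains to bring the variances down to at most $1$. Shrinking a coordinate can only make it harder to fit the labels within the unit ball, so we are free to do this.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $D_X\in\cD_\kappa$, $\gamma>0$, $\delta\in(0,1)$ and $\epsilon<\frac12-\ell^*_\gamma(D)$. Then
\[
m(\epsilon,\gamma,D,\delta)\ge\frac{(1-\delta)^2}{32\kappa}\,\big(k_\gamma(D_X)-1\big).
\]
In particular, this holds for every $D_X\in\cD^{\rm sg}_\rho$, with $\kappa=\max(2,12\rho^4)$.
\end{theorem}
\begin{proof}
Let $\gamma=1$. It suffices to show that the sample complexity exceeds every positive integer $m$ that is smaller than the right-hand side. Fix such an $m$.

Work in the basis in which the coordinates are independent, and let $\lambda_j=\E X[j]^2$. Let $A$ be the diagonal matrix with entries $1/\max(1,\sqrt{\lambda_j})$. Then $Z=AX$ satisfies the assumptions of Lemma~\ref{lem:distance} with $\mu_j=\min(1,\lambda_j)$. By Lemma~\ref{lem:trace}, $L\ge k_1(D_X)-1>0$.

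Draw $S,\tilde S\sim D^m$ independently. List the examples of $S$, followed by those of $\tilde S$ with their labels negated, as $(X_1,Y_1),\dots,(X_{2m},Y_{2m})$. Apply Theorem~\ref{thm:fit} to the pairs $(AX_t,Y_t)$. With probability at least $1-32\kappa m/L>1-(1-\delta)^2$, there is a $w$ with $\norm w<1$ and $\ip{w,AX_t}=Y_t$ for all $t$. This $w$ is non-zero. The vector $h=Aw/\norm w$ lies in $\ball$, and
\[
Y_t\ip{h,X_t}=1/\norm w>1\qquad\text{for all }t\le2m .
\]
Hence $\ell_1(h,S)=\ell_1(-h,\tilde S)=0$, and Lemma~\ref{lem:two} gives $m(\epsilon,1,D,\delta)>m$. The last assertion follows from Lemma~\ref{lem:sg}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} prove Equation~(\ref{eq:main}) in full. The upper bound holds for all distributions, including those of infinite variance. For $D_X\in\cD^{\rm sg}_\rho$, any labels, any $\gamma>0$ and any $\epsilon<\frac12-\ell^*_\gamma(D)$, the choice $\delta=1/4$ gives
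\[
m(\epsilon,\gamma,D,1/4)\ge\beta\,k_\gamma(D_X)-C,
\qquad
\beta=C=\frac{9}{512\max(2,12\rho^4)} .
\]
This is the lower bound in the form stated by \citet{SST13}. Because only four moments are used, it also applies to distributions outside their family.

\begin{example}[Heavy-tailed irrelevant features]
Let $Y$ be a uniform sign and let $X[1]=2Y$. Let the other $d-1$ coordinates be Student variables with five degrees of freedom, scaled to unit variance and independent of each other and of $Y$. These coordinates have no exponential moments, but $D_X\in\cD_9$. The first basis vector shows that $\ell^*_1(D)=0$. Every direction has variance at least $1$, so $k_1(D_X)\ge d/2$. Thus MEM needs $\Omega(d)$ examples to guarantee any error below $1/2$.
\end{example}

We have not reproved the auxiliary results of \citet{SST13} on fat-shattering and Gram matrices, which are of separate interest but are not needed for Equation~(\ref{eq:main}). Nor does our argument settle their question of whether the logarithm in the upper bound can be removed. In our proof it arises from counting the rounded vectors.

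\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:ramp}}\label{app:ramp}
Fix $\eta>0$, and choose $w^*\in\ball$ with $\ell_\gamma(w^*,D)<\ell^*_\gamma(D)+\eta$. Put $R=\cR_m(\rampf_\gamma,D)$ and $\Delta=\sqrt{\ln(2/\delta)/(2m)}$. The ramp loss lies between the misclassification loss and the margin loss. So by (F1), with probability at least $1-\delta/2$,
\[
\ell_0(\cA(S),D)\le\ell_\gamma(\cA(S),S)+2R+\Delta\le\ell_\gamma(w^*,S)+2R+\Delta .
\]
By Hoeffding's inequality, $\ell_\gamma(w^*,S)\le\ell_\gamma(w^*,D)+\Delta$ with probability at least $1-\delta/2$. Hence $\ell_0(\cA,D,m,\delta)\le\ell^*_\gamma(D)+\eta+2R+2\Delta$. Now let $\eta\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:sg}}\label{app:sg}
Let $\xi$ be one of the coordinates, and let $b=\rho\sqrt{\E\xi^2}$. We may assume $b>0$. By Jensen's inequality $t\,\E\xi\le t^2b^2/2$ for all real $t$, so $\E\xi=0$. Moreover,
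\[
t^4\,\E\xi^4/24\le\E\cosh(t\xi)\le e^{t^2b^2/2}.
\]
Taking $t=2/b$ gives $\E\xi^4\le\frac32e^2b^4\le12\rho^4(\E\xi^2)^2$. \qed

\end{document}
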